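\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eP}{\mathbb{P}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\eb}{\boldsymbol{\beta}}
\newcommand{\ebo}{\boldsymbol{\beta}^0}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\eg}{\mathbf{g}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Untrimmed change-point test in analytic nonlinear models, without identifiability}
\author{Claude}
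\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least squares test for a change in a nonlinear regression, maximized over all possible times of change. The regression function is analytic in time and in the parameter, and the parameter set is compact, connected and subanalytic. The random regressors, if any, are i.i.d.\ and bounded, and the errors are i.i.d.\ with more than two moments. We prove that the statistic has a Gumbel null limit at every true parameter, including non-identifiable, singular and boundary points. Its constants are the dimension and a weighted volume of finitely many cones, which describe the model on end segments of length $n^{1-s}$, $0<s<1$. The linearized model does not determine them, even when the information matrix is nonsingular. When the law of the regressors is known, we construct a test with exact asymptotic size at each fixed parameter. It detects every change of energy at least $(2+\eta)\log\log n$, $\eta>0$, and the constant $2$ is optimal for Gaussian errors. At regular parameters the constants are explicit, and we compare them with those of a lightly trimmed plug-in empirical likelihood statistic.
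\end{abstract}

\section{Introduction}

Let the observations follow the nonlinear regression
\begin{equation}\label{m0}
Y_i=f(i/n,\XX_i,\eb)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $\eb$ in a compact set $\Gamma\subset\R^d$. The function $f$ may depend on random regressors, on time, or on both. Dependence on time covers ordered designs, such as growth curves. Once the sample is complete, we wish to decide between (\ref{m0}) and the two-phase model
\begin{equation}\label{m1}
Y_i=\begin{cases}f(i/n,\XX_i,\eb_1)+\varepsilon_i,& i\le k,\\ f(i/n,\XX_i,\eb_2)+\varepsilon_i,& i>k,\end{cases}
\end{equation}
where $k$ is unknown. The natural statistic, which goes back to \cite{Quandt}, is the largest reduction of the residual sum of squares over all $k$.

Let us recall what is known about its null distribution. For regular models with stationary design, the maximal likelihood ratio has a Gumbel limit of the type found in \cite{DE}; see \cite{CH}. For ordered designs, Gumbel limits are obtained in \cite{Jar}, \cite{AJ}, \cite{AHHK} for polynomial trends and in \cite{AHH} for more general trending regressors. All these trend models are linear in the parameter. Nonlinear models are treated in \cite{And} and \cite{BH}, with an identifiable parameter and with $k/n$ kept away from $0$ and $1$. For likelihood ratios at singular or non-identifiable points we refer to \cite{Drton}, \cite{Wat}, \cite{EHBA}, which concern statistics that stay bounded in probability.

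Our starting point is the paper of Ciuperca and Salloum \cite{CS}. They seek a test for a general nonlinear model that also works for off-centred changes, and they state a Gumbel limit for an empirical likelihood (EL) statistic with i.i.d.\ regressors. Their simulations use the ordered design $X_i=i/1000$. They report that least squares (LS) breaks down numerically when the change is off-centred.

There is a mathematical difficulty in exactly that situation. In an ordered design, a short end segment does not determine the parameter, so the fit on this segment is not consistent and the model cannot be linearized there. Yet short end segments are the ones that produce the maximum under the null hypothesis. The same difficulty occurs for any design when the true parameter is not identifiable.

We solve this problem for analytic models, under assumptions (A1)--(A3) below. They contain no rank or identifiability condition.
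\begin{itemize}
\item On an end segment of length $n^{1-s}$, the rescaled model converges to a cone. This cone changes only at finitely many rational values of $s$ (Proposition \ref{prop}).
\item The untrimmed LS statistic, centred by $2\log\log n+r\log\log\log n$, has the limit distribution function $\exp(-\kappa e^{-y/2})$. Here $r$ is the largest dimension of the cones and $\kappa$ is their weighted volume (Theorem \ref{th1}).
\item If the law of the regressors is known, $(r,\kappa)$ can be estimated at every parameter. The resulting test has exact pointwise asymptotic size, and it attains the optimal detection boundary for Gaussian errors (Theorems \ref{th2} and \ref{th3}).
\item At regular parameters, $\kappa$ is given by the orders of vanishing of the gradient at the two ends. A lightly trimmed plug-in EL statistic has a larger constant as soon as one of these orders is positive (Theorems \ref{th4} and \ref{th5}).
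\end{itemize}
The nonlinearity is visible in the limit. For instance, at $b=0$ the trends $bt$ and $bt+cb^3$ have different null limits for every $c>0$. To our knowledge, no limit law for the untrimmed LS statistic was available for general nonlinear trends or for general singular regressions.

Several ideas are borrowed. Resolution of singularities is applied to statistical models in \cite{Wat}, and our Lemma \ref{lemF} follows that method. The role of the volume of a set of normalized regression functions goes back to \cite{Hot}. The very unequal widths of a nonlinear model observed on a short range are described in \cite{TMS}. The finiteness in Proposition \ref{prop} is analogous to the polyhedral structure of logarithmic limit sets \cite{Ale}.

Section \ref{s2} defines the statistic and the cones, and studies the test under both hypotheses. Section \ref{s3} treats regular parameters and the EL statistic. Section \ref{s4} gives examples, including the regression function of \cite{CS}. The lemmas are stated and proved in the Appendix, Section \ref{s5}.

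\section{Test of a change-point}\label{s2}

\subsection{Hypotheses, notations, assumptions}

The null hypothesis $H_0$ is model (\ref{m0}), with true parameter $\ebo\in\Gamma$. The alternative $H_1$ is model (\ref{m1}), with $\eb_1,\eb_2\in\Gamma$ and $k=k^0$. We make the following assumptions.

\medskip\noindent
\textbf{(A1)} The pairs $(\XX_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $\XX_i$, $\eE\varepsilon_i=0$, $\eE\varepsilon_i^2=\sigma^2>0$, and $\eE|\varepsilon_i|^q<\infty$ for some $q\in(2,3]$.

\noindent
\textbf{(A2)} The law $H$ of $\XX_i$ has compact support $\Upsilon\subset\R^p$. For $(t,\eb)$ in a complex neighbourhood of $[0,1]\times\Gamma$ and $\xx\in\Upsilon$, the function $f(t,\xx,\eb)$ is jointly continuous, holomorphic in $(t,\eb)$, and real for real $(t,\eb)$.

\noindent
\textbf{(A3)} The set $\Gamma$ is compact, connected and subanalytic, and $f(\cdot,\cdot,\eb)$ is not the same function for all $\eb\in\Gamma$.

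\medskip
Boxes, and compact sets defined by finitely many analytic equations and inequalities, are subanalytic. A model without random regressors corresponds to a one-point set $\Upsilon$. Sums of exponentials, logistic curves and neural networks with analytic activation satisfy (A2), including when they are overfitted.

The letters $c,C$ denote positive constants which may change from line to line. Let $\cH=L^2([0,1]\times\Upsilon,dt\otimes H)$, with norm $\|\cdot\|$. We write $\vol_m$ for the $m$-dimensional Hausdorff measure in $\cH$, so that $\vol_0$ counts points. For a continuous $v\in\cH$ and an integer $r$, put
\[
\omega(v)=\int_\Upsilon v(1,\xx)^2\,dH(\xx),\qquad b_n(r)=2\log\log n+r\log\log\log n .
\]

\subsection{Test statistic}

Let $\RSS(a,b)=\min_{\eb\in\Gamma}\sum_{i=a}^b[Y_i-f(i/n,\XX_i,\eb)]^2$ and $\hat\sigma^2=\RSS(1,n)/n$. The statistic is
\[
T_n=\hat\sigma^{-2}\max_{1\le k<n}\big\{\RSS(1,n)-\RSS(1,k)-\RSS(k+1,n)\big\}.
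\]

To describe the two ends of the sample, put $f^L=f$ and $f^R(t,\xx,\eb)=f(1-t,\xx,\eb)$. For $e\in\{L,R\}$, real $n\ge1$ and $0<h\le1$, define
\[
G^e_{h,\eb}(t,\xx)=f^e(ht,\xx,\eb)-f^e(ht,\xx,\ebo),\qquad
A^e(n,h)=\big\{\sqrt{nh}\,G^e_{h,\eb}:\eb\in\Gamma\big\}\subset\cH .
\]
Thus $A^e(n,h)$ is the set of signals that the model can fit on an end segment of $nh$ observations. For $0<s<1$, its limit directions are
\[
K^e(s)=\big\{v\in\cH:\ \|v\|=1,\ \dist\big(v,A^e(n,n^{-s})\big)\to0\text{ as }n\to\infty\big\}.
\]
We drop the superscript $e$ when an argument applies to either end.

\begin{proposition}\label{prop}
Under (A2) and (A3), there are rational numbers $0=s_0<\dots<s_J=1$, not depending on $\ebo$, such that $K^e(s)$ equals a fixed set $K_j^e$ for $s\in(s_{j-1},s_j)$. Each $K^e_j$ is a compact set of continuous functions. If it is not empty, its Hausdorff dimension is an integer $m\le d-1$, and $0<\int_{K_j^e}\omega\,d\vol_m<\infty$. The sets $K_1^e$ are not empty.
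\end{proposition}

\begin{proof}
Lemmas \ref{lemC} and \ref{lemK} give everything except the last assertion. By (A3), some $G_{1,\eb}$ has a nonzero Taylor coefficient at $t=0$, say of order $\nu$. The corresponding coefficient of $G_{h,\eb}$ is $h^\nu$ times that one. By (\ref{equiv}) and Cauchy's inequality,
\begin{equation}\label{large}
\sup\{\|w\|:w\in A(n,h)\}\ge c\sqrt{nh}\,h^{\nu}.
\end{equation}
For $h=n^{-s}$ with $s$ small, this tends to infinity. The set $A(n,h)$ is connected and contains $0$, so it contains a unit vector. Lemma \ref{lemC} then shows that $K_1\ne\emptyset$.
\end{proof}

We can now define the two constants of the limit law:
\begin{equation}\label{rk}
r=1+\max_{e,j}\dim K_j^e,\qquad
\kappa=\frac1{2\pi^{r/2}}\sum_{e\in\{L,R\}}\sum_{j=1}^J(s_j-s_{j-1})\int_{K_j^e}\omega\,d\vol_{r-1}.
\end{equation}
Empty sets are ignored in the maximum. By Proposition \ref{prop}, $1\le r\le d$ and $0<\kappa<\infty$. We write $r(\ebo)$ and $\kappa(\ebo)$ when the true parameter matters.

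\subsection{Asymptotic behaviour of the test statistic}

In all proofs we take $\sigma=1$. Indeed, dividing $Y_i$ and $f$ by $\sigma$ changes neither $T_n$ nor, by Lemma \ref{lemC}, the sets $K_j^e$. We put
\[
\ell=(\log\log n)^{(q+2)/4},\qquad k_n=e^{\ell}.
\]
Every positive power of $k_n$ dominates every power of $\log n$, and $\ell^{2/q}=o(\log\log n)$. We also use
\[
S_k(w)=\frac1{\sqrt k}\sum_{i=1}^kw(i/k,\XX_i)\varepsilon_i,\qquad N_k(w)=\frac1k\sum_{i=1}^kw(i/k,\XX_i)^2 .
\]

\subsubsection{Asymptotic behaviour under $H_0$}

\begin{theorem}\label{th1}
Suppose that (A1)--(A3) hold. Under $H_0$, for every $\ebo\in\Gamma$ and $y\in\R$,
\[
\lim_{n\to\infty}\eP\big[T_n\le b_n(r)+y\big]=\exp\big(-\kappa e^{-y/2}\big),
\]
with $r$ and $\kappa$ given by (\ref{rk}).
\end{theorem}

\begin{proof}
Let $L(a,b)=\sum_{i=a}^b\varepsilon_i^2-\RSS(a,b)\ge0$. Then
\begin{equation}\label{dec}
\hat\sigma^2T_n=\max_k\{L(1,k)+L(k+1,n)-L(1,n)\},\qquad
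L(1,k)=\sup_{w\in A^L(n,k/n)}\{2S_k(w)-N_k(w)\}.
\end{equation}
Reading the sample backwards gives the same formula for $L(n-k+1,n)$, with $A^R$ and with $(i-1)/k$ in place of $i/k$. This shift affects none of the lemmas, so we argue at the left end.

By Lemma \ref{lemF}, every $w$ in (\ref{dec}) is a multiple of an element of a fixed class $\cF$ of unit vectors. Let $R=\sqrt{\log n}$. The norm $|S_k|_*$ of Lemma \ref{lemM} dominates $\sup_{\cF}|S_k|$. Summing the bounds of that lemma over dyadic blocks gives
\begin{equation}\label{good}
\eP\Big[\max_{k\le n}|S_k|_*\le R\Big]\to1,\qquad \max_{k\le n}k^{1/4}\sup_{v\in\cF}|N_k(v)-1|=O_{\eP}(1).
\end{equation}
Consider the intervals
\[
I_j=\big[(1-s_j)\log n+\ell,\ (1-s_{j-1})\log n-\ell\big],\qquad j=1,\dots,J.
\]
Call $k\le n$ exceptional if $\log k$ lies in none of them. In particular, every $k>n/k_n$ is exceptional.

\emph{Step 1: exceptional $k$.} We always have $L(1,k)\le\sum_{i\le k}\varepsilon_i^2$. If $N_k\ge1/2$ on $\cF$, we also have $L(1,k)\le2|S_k|_*^2$. By (\ref{good}), it follows that $L(1,k)\le2|S_k|_*^2+O_{\eP}(1)$ uniformly in $k$. The exceptional $k$ lie in $O(\ell)$ dyadic blocks, so Lemma \ref{lemM} gives
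\begin{equation}\label{exc}
\max_{k\text{ exceptional}}L(1,k)=O_{\eP}(\ell^{2/q})=o_{\eP}(\log\log n).
\end{equation}
In the same way, $L(1,n)=O_{\eP}(1)$. The Marcinkiewicz--Zygmund law then yields $\hat\sigma^2=1+O_{\eP}(n^{-c})$.

\emph{Step 2: the other $k$.} Let $\log k\in I_j$ and $F(w)=2S_k(w)-\|w\|^2$. The following statements hold for all such $k$ simultaneously, with probability tending to one. On $[0,\infty)\cF$, both $F$ and $2S_k-N_k$ vanish at $0$ and are negative for $\|w\|>4R$. For $\|w\|\le4R$ they differ by at most $R^2k_n^{-1/5}$.

Let $\cC_j$ be the cone generated by $K_j$. We apply Lemma \ref{lemC}, in which $D\ge\ell$. Every point of norm at most $4R$ in either of the sets $A(n,k/n)$, $\cC_j$ is within $CR^2k_n^{-c}$ of the other set. By the H\"older bound (\ref{hold}), rescaled to the ball of radius $5R$, the suprema of $F$ over these two sets differ by $O(R^Ck_n^{-c})$. The supremum over the cone is explicit, and we obtain, uniformly in $k$,
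\begin{equation}\label{cone}
L(1,k)=\Big(\sup_{v\in K_j}S_k(v)\Big)_+^2+o_{\eP}(1).
\end{equation}
The first term on the right is zero if $K_j$ is empty.

\emph{Step 3: the long segment.} Let $h=k/n\le1/k_n$. For $\eb\in\Gamma$, put $w=\sqrt n\,G_{1,\eb}$, $\rho=\|w\|$ and $w'=\sqrt k\,G_{h,\eb}$. Since $w'(t,\xx)=\sqrt h\,w(ht,\xx)$, relation (\ref{equiv}) gives $\|w'\|\le C\sqrt h\,\rho$. We have
\[
L(k+1,n)=\sup_{\eb}\big\{[2S_n(w)-N_n(w)]-[2S_k(w')-N_k(w')]\big\}.
\]
By (\ref{good}), the second bracket is $O_{\eP}(k_n^{-1/2})(R^2+\rho^2)$, uniformly in $k$ and $\eb$. With probability tending to one, the first bracket is at most $2\rho R-\rho^2/2$. Hence only $\rho\le8R$ matters, both here and in $L(1,n)$. Therefore
\begin{equation}\label{long}
\max_{k\le n/k_n}|L(k+1,n)-L(1,n)|=O_{\eP}(k_n^{-1/2}\log n)=o_{\eP}(1).
\end{equation}

\emph{Step 4: conclusion.} Let $M^L=\max_j\max_{\log k\in I_j}\sup_{v\in K_j^L}S_k(v)$, and define $M^R$ in the same way from the reversed sample. If $n/k_n<k<n-n/k_n$, both $k$ and $n-k$ are exceptional. Relations (\ref{dec}) and (\ref{exc})--(\ref{long}) thus give
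\[
\hat\sigma^2T_n=\max\big\{(M^L)_+^2,\ (M^R)_+^2,\ o_{\eP}(\log\log n)\big\}+o_{\eP}(1).
\]
The variables $M^L$ and $M^R$ use disjoint observations, so they are independent. Lemma \ref{lemG}, with $m=r-1$, completes the proof.
\end{proof}

The functions $r(\cdot)$ and $\kappa(\cdot)$ may jump at singular points, so we cannot simply evaluate them at the LS estimator. We first select a stratum of the parameter set. This construction uses the law $H$, which is no restriction when there are no random regressors.

\begin{theorem}\label{th2}
Suppose that (A1)--(A3) hold.

(i) There are compact subanalytic sets $\Gamma=\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_{d+1}=\emptyset$, depending only on $f$, $\Gamma$ and $H$, such that the restriction of $(r,\kappa)$ to $\Gamma_i$ is continuous at every point of $\Gamma_i\setminus\Gamma_{i+1}$.

(ii) Let $\hat\imath$ be the largest $i$ such that the minimum over $\Gamma_i$ of the full-sample residual sum of squares is at most $\RSS(1,n)+\sqrt n$. Let $\tilde\eb$ attain this minimum over $\Gamma_{\hat\imath}$. For $\alpha\in(0,1)$, put
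\[
c_{n,\alpha}=b_n(r(\tilde\eb))+2\log\min\{\kappa(\tilde\eb),\log\log n\}-2\log(-\log(1-\alpha)).
\]
Then, under $H_0$, $\eP[T_n>c_{n,\alpha}]\to\alpha$ for every fixed $\ebo\in\Gamma$.
\end{theorem}

\begin{proof}
(i) We use the notion of definability and the map $\psi$ introduced in the Appendix. Taking a rational $s\in(s_{j-1},s_j)$ in the definition of $K^e(s)$ shows that the sets $\psi^{-1}(K_j^e)$ form a definable family indexed by $\ebo$. Choose one preimage of each point of $K_j^e$, definably in $\ebo$, and decompose the resulting family into cells. This shows that $r$ is definable. By the area formula, it also shows that $\kappa$ is piecewise a finite sum of Lebesgue integrals of nonnegative definable functions with parameter $\ebo$.

By \cite{CLR}, such an integral, where finite, is a polynomial in definable functions and logarithms of positive definable functions. Hence $\Gamma$ has a finite definable partition on each piece of which $(r,\kappa)$ is continuous. Given $\Gamma_i$, intersect the pieces with $\Gamma_i$, and let $\Gamma_{i+1}$ be the closure of the union of the frontiers $\bar P\setminus P$ of the resulting sets $P$. The dimension drops at each step. A point of $\Gamma_i\setminus\Gamma_{i+1}$ lies in the closure of only one $P$, which proves (i).

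(ii) Let $\Gamma^*=\{\eb\in\Gamma:G^L_{1,\eb}=0\}$. On this compact set, $(r,\kappa)$ takes its true value. Let $i^*$ be the largest $i$ with $\Gamma_i\cap\Gamma^*\ne\emptyset$. The minimum over $\Gamma_{i^*}$ is at most $\sum\varepsilon_i^2=\RSS(1,n)+O_{\eP}(1)$. On the other hand, Lemma \ref{lemM} gives, uniformly in $\eb$ and with probability tending to one,
\begin{equation}\label{cons}
\sum_{i=1}^n[Y_i-f(i/n,\XX_i,\eb)]^2-\sum_{i=1}^n\varepsilon_i^2\ge\frac n4\|G^L_{1,\eb}\|^2-O_{\eP}(1).
\end{equation}
The norm on the right is bounded away from zero on $\Gamma_{i^*+1}$. So $\eP[\hat\imath=i^*]\to1$, and $\dist(\tilde\eb,\Gamma_{i^*}\cap\Gamma^*)\to0$ in probability. By (i), $\eP[r(\tilde\eb)=r]\to1$ and $\kappa(\tilde\eb)\to\kappa$ in probability. It remains to apply Theorem \ref{th1}.
\end{proof}

\subsubsection{Asymptotic behaviour under $H_1$}

We now let $k^0$, $\eb_1$ and $\eb_2$ depend on $n$ in any way. Put $\eb(t)=\eb_1$ for $t\le k^0/n$ and $\eb(t)=\eb_2$ otherwise. The energy of the change is its squared distance to the null model:
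\[
\cE_n=\frac n{\sigma^2}\inf_{\eb\in\Gamma}\int_0^1\!\!\int_\Upsilon\big[f(t,\xx,\eb(t))-f(t,\xx,\eb)\big]^2dH(\xx)\,dt .
\]
The next result extends to our models the detection constant known for a change in a Gaussian mean \cite{VFLR}.

\begin{theorem}\label{th3}
Suppose that (A1)--(A3) hold, and let $\eta\in(0,2)$.

(i) If $\cE_n\ge(2+\eta)\log\log n$, then $\eP[T_n>c_{n,\alpha}]\to1$.

(ii) Let the errors be Gaussian and fix $\ebo\in\Gamma$. There are finite sets of alternatives, with $\eb_2=\ebo$ and $\cE_n=(2-\eta+o(1))\log\log n$, over which the smallest power of any test exceeds its rejection probability at $\ebo$ by at most $o(1)$.
\end{theorem}

\begin{proof}
(i) Since $\cE_n\le C\min(k^0,n-k^0)$, both segment lengths tend to infinity. For $\eb\in\Gamma$, the residual sum of squares minus $\sum\varepsilon_i^2$ equals $N_{k^0}(w)-2S_{k^0}(w)$ plus a similar term for a function $w'$ on the second segment. Here $w$ and $w'$ are built with $\eb_1$ and $\eb_2$ in the role of $\ebo$, and $\|w\|^2+\|w'\|^2\ge\cE_n$. The class $\cF$ does not depend on $\ebo$, so Lemma \ref{lemM} gives
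\[
\Delta:=\RSS(1,n)-\sum\varepsilon_i^2\ge(1-o_{\eP}(1))\cE_n .
\]
Also $\RSS(1,k^0)+\RSS(k^0+1,n)\le\sum\varepsilon_i^2$. Hence $T_n\ge n\Delta/(\sum\varepsilon_i^2+\Delta)$, which increases with $\Delta$. So $T_n\ge(2+\eta-o_{\eP}(1))\log\log n$, whereas $c_{n,\alpha}\le(2+o(1))\log\log n$.

(ii) Let $\rho^2=(2-\eta)\log\log n$ and fix a small $s>0$. Choose $P=(\log n)^{1-o(1)}$ integers $k^{(a)}$ in $[n^{1-s},n^{1-s/2}]$, with consecutive ratios at least $k_n$. By (\ref{large}) and connectedness, $A^L(n,k^{(a)}/n)$ contains a vector of norm $\rho$. The $a$-th alternative has $k^0=k^{(a)}$ and the corresponding parameter as $\eb_1$. With $h=k^{(a)}/n$, the bound on $\|w'\|$ in Step 3 above gives
\[
\rho^2\ge\cE_n\ge\inf_{b\ge0}\big\{(\rho-C\sqrt h\,b)_+^2+(1-C^2h)b^2\big\}=(1-o(1))\rho^2 .
\]

Condition on the regressors, and let $\mu_a\in\R^n$ be the shift of the mean under the $a$-th alternative. By (\ref{good}), $|\mu_a|^2=(1+o_{\eP}(1))\rho^2$ uniformly in $a$. By (\ref{equiv}), $|\mu_a^t\mu_b|\le C\rho^2k_n^{-1/2}$ for $a\ne b$. Consider the likelihood ratios and their truncations,
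\[
\Lambda_a=\exp(\mu_a^t\varepsilon-|\mu_a|^2/2),\qquad \Lambda_a'=\Lambda_a\mathbf 1\{\mu_a^t\varepsilon\le|\mu_a|^2+\rho^{3/2}\}.
\]
Under $H_0$, uniformly in $a\neq b$, their conditional moments satisfy
\[
\eE\Lambda_a'\to1,\qquad \eE\Lambda_a'^2\le e^{|\mu_a|^2/2+\rho^{3/2}}=o_{\eP}(P),\qquad \eE\Lambda_a'\Lambda_b'\le e^{\mu_a^t\mu_b}\to1 .
\]
So $P^{-1}\sum_a\Lambda_a\to1$ in probability. As its mean is one, it converges in $L^1$, and (ii) follows.
\end{proof}

\section{Regular parameters and the empirical likelihood test}\label{s3}

For one end of the sample, let $a_j(\eb)=\partial_t^jf^e(0,\cdot,\eb)/j!\in L^2(H)$, and let $\mathcal J_j=(a_0,\dots,a_j)$. Let $d_j$ be the rank of the derivative of $\mathcal J_j$ at $\ebo$, with $d_{-1}=0$. We call an interior point $\ebo$ of $\Gamma$ \emph{regular} if the following hold at both ends:
\begin{itemize}
\item there is a smallest integer $\nu$ with $d_\nu=d$;
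\item for $j<\nu$, the rank of $\mathcal J_j$ is constant near $\ebo$;
\item $\mathcal J_\nu(\eb)\ne\mathcal J_\nu(\ebo)$ for every other $\eb\in\Gamma$.
\end{itemize}
The \emph{orders} $\nu_1^e\le\dots\le\nu_d^e=\nu$ are obtained by repeating each $j$ exactly $d_j-d_{j-1}$ times. We write $\gamma_d$ for the value of Euler's gamma function at $d/2$.

\begin{theorem}\label{th4}
Under (A2) and (A3), if $\ebo$ is regular, then
\[
r=d,\qquad \kappa=\frac1{d\,\gamma_d}\sum_{e\in\{L,R\}}\frac{\sum_{i=1}^d(2\nu_i^e+1)}{2\nu_d^e+1}.
\]
\end{theorem}

\begin{proof}
Fix one end. Choose successively linear functionals $\theta_i$ of $a_{\nu_i}(\eb)-a_{\nu_i}(\ebo)$ whose differentials at $\ebo$ are independent. They form local coordinates $\theta$. By constancy of the ranks, $a_j$ depends only on $\theta_1,\dots,\theta_{d_j}$ for $j<\nu$. Hence
\begin{equation}\label{grad}
\partial f^e/\partial\theta_i=t^{\nu_i}\phi_i(t,\xx,\theta),
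\end{equation}
with $\phi_i$ analytic in $(t,\theta)$. Among the indices with the same order, the functions $\phi_i(0,\cdot,0)$ are biorthogonal to the chosen functionals. So the functions $t^{\nu_i}\phi_i(0,\xx,0)$ span a space $\mathcal V$ of dimension $d$.

Let $h=n^{-s}$ with $s<1/(2\nu+1)$. If $w=\sqrt{nh}\,G_{h,\eb}$ stays bounded, then by (\ref{equiv}) so do its Taylor coefficients $\sqrt{nh}\,h^j[a_j(\eb)-a_j(\ebo)]$. Hence $\mathcal J_\nu(\eb)\to\mathcal J_\nu(\ebo)$, and so $\eb\to\ebo$. Integrating (\ref{grad}) gives
\[
w=\sum_ic_i\,t^{\nu_i}\big[\phi_i(0,\xx,0)+o(1)\big],\qquad c_i=\sqrt{nh}\,h^{\nu_i}\theta_i .
\]
Every $(c_1,\dots,c_d)\in\R^d$ is attainable for large $n$. Thus $K(s)$ is the unit sphere of $\mathcal V$.

Now let $s>1/(2\nu+1)$. Uniformly in $\eb$, the function $w$ is within $o(1)$ of its Taylor polynomial of degree $\nu-1$, which is an affine function of $\mathcal J_{\nu-1}(\eb)$. By analyticity, the rank of $\mathcal J_{\nu-1}$ is at most $d-1$ on a connected neighbourhood of $\Gamma$. The dimension argument of Lemma \ref{lemK}, applied to these polynomials, shows that the limit cone has dimension at most $d-1$. These values of $s$ do not contribute to $\kappa$.

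Finally, integration by parts gives $\omega(v)=\langle v,(1+2t\partial_t)v\rangle$. The operator $1+2t\partial_t$ preserves $\mathcal V$, with eigenvalues $2\nu_i+1$. The unit sphere of $\mathcal V$ has volume $2\pi^{d/2}/\gamma_d$, and the mean of $\omega$ over it is $d^{-1}\sum_i(2\nu_i+1)$. Substitution in (\ref{rk}) gives the result.
\end{proof}

We turn to empirical likelihood \cite{Owen}, with the estimating functions of \cite{CS},
\[
\eg_i(\eb)=\frac{\partial f}{\partial\eb}(i/n,\XX_i,\eb)\,[Y_i-f(i/n,\XX_i,\eb)].
\]
We evaluate them at the full-sample LS estimator $\hat\eb$, as is done for the practical statistic in \cite[Remark 2]{CS}. We do not profile over $\eb$. Define
\[
W(a,b)=2\sup_{\lambda}\sum_{i=a}^b\log\big(1+\lambda^t\eg_i(\hat\eb)\big),\qquad
T_n^{EL}=\max_{m_n\le k\le n-m_n}\{W(1,k)+W(k+1,n)\},
\]
where the supremum is over the $\lambda\in\R^d$ for which the logarithms exist.

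\begin{theorem}\label{th5}
Suppose that (A1)--(A3) hold, that $\ebo$ is regular, and that $(\log\log n)^2\le\log m_n=o(\log n)$. Under $H_0$,
\[
\eP\big[T_n^{EL}\le b_n(d)+y\big]\to\exp\big(-\kappa^{EL}e^{-y/2}\big),\qquad
\kappa^{EL}=\frac1{d\,\gamma_d}\sum_{e\in\{L,R\}}\sum_{i=1}^d(2\nu_i^e+1).
\]
\end{theorem}

\begin{proof}
Regularity and (\ref{equiv}) give $\|G_{1,\eb}\|\ge c|\eb-\ebo|$. So $\hat\eb-\ebo=O_{\eP}(n^{-1/2})$ by (\ref{cons}), and $\sum_{i=1}^n\eg_i(\hat\eb)=0$ with probability tending to one.

For $h\in[0,1]$ and small $\theta$, the functions $t^{\nu_i}\phi_i(ht,\xx,\theta)$ are linearly independent, as their lowest-order terms show. Let $\mathbf v_{h,\theta}$ be their Gram--Schmidt orthonormalization in $\cH$, which is analytic in $(h,\theta)$. We add to $\cF$ all unit linear combinations of its components. The enlarged class is again an analytic image of finitely many cubes, so Lemmas \ref{lemM} and \ref{lemG} apply to it.

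Empirical likelihood is invariant under invertible linear maps of the $\eg_i$. By (\ref{grad}), in $W(1,k)$ we may therefore replace $\eg_i(\hat\eb)$ by
\[
\tilde\eg_i=\mathbf v_{h,\hat\theta}(i/k,\XX_i)\big(\varepsilon_i+O_{\eP}(n^{-1/2})\big),\qquad h=k/n .
\]
Uniformly in $k\le n$, we have $\max_{i\le k}|\tilde\eg_i|=O_{\eP}(k^{1/q})$ and
\[
\bar\eg:=\frac1{\sqrt k}\sum_{i\le k}\tilde\eg_i=S_k(\mathbf v_{h,\hat\theta})+O_{\eP}(\sqrt h),\qquad
\frac1k\sum_{i\le k}\tilde\eg_i\tilde\eg_i^t=\mathbf I_d+O_{\eP}(k^{-c}).
\]
The last relation follows from the martingale argument of Lemma \ref{lemM}, applied with exponent $q/2$ to the centred variables $\varepsilon_i^2v(i/k,\XX_i)^2$. For $|\mu|\le\log n$ and $k\ge m_n$, Taylor's formula now gives
\[
2\sum_{i\le k}\log(1+k^{-1/2}\mu^t\tilde\eg_i)=2\mu^t\bar\eg-|\mu|^2+O_{\eP}(k^{-c}\log^3n).
\]
Since $\max_k|\bar\eg|=O_{\eP}(\sqrt{\log n})$, concavity yields $W(1,k)=|\bar\eg|^2+o_{\eP}(1)$ uniformly. The same holds at the right end.

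For $n/k_n<k<n-n/k_n$, both terms of the statistic are $o_{\eP}(\log\log n)$, as in (\ref{exc}). For $m_n\le k\le n/k_n$, we have $\sum_{i>k}\eg_i(\hat\eb)=-\sum_{i\le k}\eg_i(\hat\eb)=O_{\eP}(\sqrt{k\log n})$, so that $W(k+1,n)=o_{\eP}(1)$. In this range $(h,\hat\theta)=O_{\eP}(1/k_n)$, and hence
\[
W(1,k)=|S_k(\mathbf v_{0,0})|^2+o_{\eP}(1)=\sup_{v\in\mathcal V,\,\|v\|=1}S_k(v)^2+o_{\eP}(1).
\]
Apply Lemma \ref{lemG} to the unit sphere of $\mathcal V$ and the single interval $[\log m_n,\log n-\ell]$. The nonzero quadratic form $\omega\ge0$ is positive almost everywhere on this sphere, and its integral was computed in the previous proof. The two ends are independent, and the theorem follows.
\end{proof}

\begin{remark}
If $f$ does not depend on time, all orders at a regular point are zero. Then $\kappa=\kappa^{EL}=2/\gamma_d$, the classical constant \cite{CH}. For a regular trend with orders $0,1,\dots,d-1$ at both ends,
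\[
\kappa^{EL}=\frac{2d}{\gamma_d},\qquad \kappa=\frac{2d}{(2d-1)\gamma_d}.
\]
The factor $d$ is the one found for unconstrained polynomial regression in \cite{AHHK}. (The centring printed there contains a further factor $2^{d/2}$; ours reduces to the classical one for $d=1$.) The divisor $2d-1$ appears because a compact model has its full dimension only on segments longer than $n^{1-1/(2d-1)}$.
\end{remark}

\section{Examples}\label{s4}

\subsection{Two models with the same linearization}

Let $f(t,b)=bt+cb^3$, with $c\ge0$ known, $\Gamma=[-1,1]$ and true value $b=0$. For every $c$, the parameter is identifiable and the gradient at $0$ is $t$. At the right end, $K^R(s)=\{\pm1\}$ for all $s$, which contributes $2$ to the double sum in (\ref{rk}). At the left end,
\[
A^L(n,h)=\{\sqrt{nh}\,(bht+cb^3):|b|\le1\}.
\]

If $c=0$, then $K^L(s)=\{\pm\sqrt3\,t\}$ for $s<1/3$, and $K^L(s)$ is empty for $s>1/3$. The contribution is $6/3=2$.

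If $c>0$, both terms of a bounded element are bounded. The cubic term is then $O((nh^4)^{-1})$ and the linear term is $O((nh^4)^{1/3})$. So $K^L(s)=\{\pm\sqrt3\,t\}$ for $s<1/4$, and $K^L(s)=\{\pm1\}$ for $s>1/4$. The contribution is $6/4+2\cdot3/4=3$.

In both cases $r=1$, but
\[
\kappa=\frac{2}{\sqrt\pi}\quad\text{if }c=0,\qquad \kappa=\frac5{2\sqrt\pi}\quad\text{if }c>0 .
\]

\subsection{The regression function of Ciuperca and Salloum}

Consider $a\varphi_b(x)$, where $\varphi_b(x)=(1-x^b)/b$ and $(a,b)\in[-100,100]\times[0.1,20]$. We take $x\in[x_0,1]$ with a fixed $x_0\in(0,1)$. The case $x_0=0$ is not covered, because $x^b$ is not analytic at $0$.

\emph{Ordered design.} Let $x=x_0+(1-x_0)t$, and let $\ebo$ be an interior point with $a\ne0$. At $x_0$, the ratio of the function to its derivative is proportional to $(x_0^{-b}-1)/b$, which has a positive derivative in $b$. At $x=1$ the function vanishes, and its first two derivatives are $-a$ and $-a(b-1)$. So $\ebo$ is regular, with orders $(0,1)$ and $(1,2)$. Theorems \ref{th4} and \ref{th5} give
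\[
r=2,\qquad\kappa=\frac12\Big(\frac43+\frac85\Big)=\frac{22}{15},\qquad\kappa^{EL}=6 .
\]
The constant for a regular i.i.d.\ design is $2$. It is therefore not the right one for either statistic.

\emph{Random design, unidentified exponent.} Let $X_i$ have a density on $[x_0,1]$, and let the true value of $a$ be $0$. For all $s$, the set $K^e(s)$ consists of the curve $b\mapsto\varphi_b/\|\varphi_b\|$ and its negative. If $\Lambda$ is the length of this curve in $L^2(H)$, then $r=2$ and $\kappa=2\Lambda/\pi$.

\medskip
These are asymptotic results on the $\log\log n$ scale. We make no claim about their accuracy in small samples, or about uniformity of the size in $\ebo$.

\section{Appendix}\label{s5}

We call a set or function \emph{definable} if it is globally subanalytic. This class contains the restrictions of analytic functions to compact subanalytic sets, and it is closed under first-order definitions. We use the following standard facts \cite{vdDM}.
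\begin{itemize}
\item Definable choice and decomposition into $C^2$ cells hold, uniformly in parameters.
\item The frontier $\bar Z\setminus Z$ of a nonempty definable set has smaller dimension than $Z$.
\item In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.
\item A compact definable set of dimension $m$ is an analytic image of a compact manifold of dimension $m$ \cite{BM}. In particular, its $m$-dimensional measure is finite.
\end{itemize}

Let $\Omega=\{t\in\mathbb C:\dist(t,[0,1])<\epsilon_0\}$. Let $E$ be the real Banach space of bounded continuous functions on $\Omega\times\Upsilon$ that are holomorphic in $t$ and real for real $t$, with the supremum norm. The natural map $E\to\cH$ is injective. If $\epsilon_0$ is small, Cauchy's inequalities show that $(h,\eb,\ebo)\mapsto G^e_{h,\eb}\in E$ is analytic near $[0,1]\times\Gamma^2$.

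\begin{lemma}\label{lemF}
Under (A2) and (A3), there are a finite union $Q$ of disjoint compact cubes and a map $\psi$, analytic near $Q$ with values in $E$, with the following properties. We have $\|\psi(z)\|=1$ on $Q$, the class $\cF=\psi(Q)$ is symmetric, and $G^e_{h,\eb}\in[0,\infty)\cF$ for all $e,h,\eb,\ebo$. In particular,
\begin{equation}\label{equiv}
\|w\|_E\le C\|w\|\qquad\text{for all }w\in[0,\infty)\cF .
\end{equation}
\end{lemma}

\begin{proof}
The function $\|G^e_{h,\eb}\|^2$ is analytic and not identically zero on a connected open neighbourhood $U$ of $[0,1]\times\Gamma^2$. By \cite[Section 4]{BM}, there is a proper surjective analytic map $\pi$ from a manifold onto $U$ such that $\|G\circ\pi\|^2$ is locally a monomial times a nonvanishing function. Finitely many coordinate cubes cover $\pi^{-1}([0,1]\times\Gamma^2)$.

On each cube the monomial has the form $z^{2\mathbf a}$, because the function is nonnegative. Thus $\|G\circ\pi(z)\|\le C|z^{\mathbf a}|$. The derivatives in $z_i$ of order less than $\mathbf a_i$ therefore vanish on $\{z_i=0\}$, in $\cH$ and hence in $E$. It follows that $G\circ\pi(z)=z^{\mathbf a}\tilde\psi(z)$, with $\tilde\psi$ analytic in $E$ and nowhere zero. We take the maps $\pm\tilde\psi/\|\tilde\psi\|$, for all cubes and both ends.
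\end{proof}

Let $\cB=[0,1]\cF$, a compact set. We call $K\subset\cF$ definable if $\psi^{-1}(K)$ is. All inner products between the functions $G_{h,\eb}$ and $\psi(z)$ are analytic in their parameters. So distances between such functions, and their suprema and infima over definable families, are definable.

\begin{lemma}\label{lemC}
Under (A2) and (A3), there are rationals $0=s_0<\dots<s_J=1$ with the following property. Fix an end, $\ebo$ and $j$, and put
\[
D'=\log(n^{-s_{j-1}}/h),\qquad D''=\log(hn^{s_j}),\qquad D=\min(D',D'').
\]
There are a closed cone $\cC_j\subset[0,\infty)\cF$ and constants $c,C$ such that, whenever $R\ge1$ and $D\ge C+2\log R$, every point of norm at most $R$ in either of the sets $A(n,h)$, $\cC_j$ is within $CR^2e^{-cD}$ of the other set.

Consequently, for $s\in(s_{j-1},s_j)$, the set $K(s)$ equals $K_j:=\cC_j\cap\cF$, and it is compact and definable.
\end{lemma}

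\begin{proof}
For sets $A,A'$ containing $0$, let $\varrho(A,A')=\sup_{v\in\cB}|\dist(v,A)-\dist(v,A')|\le1$. The functions
\[
V_1=\sup_{1/e\le b\le1}\varrho\big(A(n,h),A(n,bh)\big),\qquad V_2=\sup_{1\le b\le e}\varrho\big(A(n,h),A(bn,h)\big)
\]
are definable in $(\ebo,n,h)$.

\emph{Step 1: choice of the $s_j$.} By the preparation theorem \cite{LR}, \cite{vdDS}, the domain splits into finitely many cells, on each of which
\[
V_i=a(\ebo,n)\,|h-\vartheta(\ebo,n)|^{b}\,U(\ebo,n,h),
\]
with $a,\vartheta$ definable, $b$ rational and $1/2\le U\le2$. Consider the finitely many functions $a$, $\vartheta$, and the walls that bound the cells in the direction of $h$. For fixed $\ebo$, each of them, if defined for large $n$, is either eventually zero or asymptotic to a nonzero multiple of a power $n^{-s}$. The exponents belong to a finite set of rationals that does not depend on $\ebo$ \cite{Mil}. Let $s_1,\dots,s_{J-1}$ be those in $(0,1)$, for both ends.

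Fix $\ebo$ and $j$. If $D_0$ is large, then throughout the region $\{D\ge D_0\}$, for each wall and each $\vartheta$, the number $h$ is either less than half or more than twice its absolute value. So this region lies in one cell. There $V_i$ is either zero or comparable to a monomial in $(n,h)$, which can be written $\exp(-a'D'-a''D'')$. As $V_i$ is bounded, $a',a''\ge0$.

\emph{Step 2: $a'$ and $a''$ are not both zero.} Otherwise $V_i\ge c_0>0$ on the whole region. Suppose that $i=1$, and take a finite $c_0/4$-net of $\cB$. For $v$ in the net, the function $h\mapsto\dist(v,A(n,h))$ takes values in $[0,1]$ and has a bounded number of intervals of monotonicity. So the sum over the net of the total variations is bounded, independently of $n$. But each unit interval of $\log h$ in the region contributes at least $c_0/2$ to this sum, and the number of such intervals tends to infinity with $n$. This is a contradiction. For $i=2$, exchange the roles of $n$ and $h$. We conclude that
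\[
V_1+V_2\le Ce^{-cD}\qquad\text{for }D\ge D_0,
\]
and we may take $c\le1/2$.

\emph{Step 3: convergence.} Let $\bar s=(s_{j-1}+s_j)/2$. Along the sequence $(ne^i,he^{-\bar si})$, $i\ge0$, both $D'$ and $D''$ increase linearly. By Step 2, the functions $\dist(\cdot,A)$ converge uniformly on $\cB$ along this sequence. Two such sequences stay at bounded distance in logarithmic coordinates, so they have the same limit $\delta$. Summing the geometric series gives
\begin{equation}\label{conv}
\sup_{v\in\cB}|\dist(v,A(n,h))-\delta(v)|\le Ce^{-cD}\qquad\text{for }D\ge D_0+1 .
\end{equation}

Let $\cC_j$ be the set of $v$ such that $\dist(v,A(n,h))\to0$ as $D\to\infty$. It is closed and contained in $[0,\infty)\cF$. It is a cone, because $bA(n,h)=A(b^2n,h)$. By (\ref{conv}), its points of norm at most $1$ are within $Ce^{-cD}$ of $A(n,h)$.

Conversely, let $w\in A(n,h)$ with $\|w\|\le1/2$, so that $\delta(w)\le Ce^{-cD}$. The points nearest to $w$ in the sets $A(n',h')$ lie in $\cB$. As $D(n',h')\to\infty$, they accumulate at a zero of $\delta$ whose distance to $w$ is $\delta(w)$. Hence $\dist(w,\cC_j)\le Ce^{-cD}$.

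To pass to radius $R$, apply these two statements to $A(n,h)/(2R)=A(n/(4R^2),h)$. Finally, $D\to\infty$ along $h=n^{-s}$ for $s\in(s_{j-1},s_j)$, which gives $K(s)=K_j$. Taking $s$ rational shows that $K_j$ is definable.
\end{proof}

For $\tau\ge0$, define the dilation $(\mathcal D_\tau v)(t,\xx)=e^{-\tau/2}v(e^{-\tau}t,\xx)$. The norm $\|\mathcal D_\tau v\|$ is that of the restriction of $v$ to $[0,e^{-\tau}]\times\Upsilon$. By analyticity,
\begin{equation}\label{dil}
0<\|\mathcal D_\tau v\|<1\qquad\text{for }v\in\cF,\ \tau>0 .
\end{equation}

\begin{lemma}\label{lemK}
(i) A nonempty definable set $K\subset\cF$ is a finite disjoint union of sets $\psi(Z)$, where $Z$ is a $C^2$ cell on which $\psi$ is an injective immersion. If $m$ is the largest dimension of the cells, then $0<\vol_m(K)<\infty$.

(ii) If $K=K_j$, then $m\le d-1$, and $\omega>0$ holds $\vol_m$-almost everywhere on $K$.
\end{lemma}

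\begin{proof}
(i) Choose definably one preimage of each point of $K$, and decompose the chosen set into cells. In a cell, the points where $\psi$ is not an immersion form a set with empty interior. Otherwise the rank would be constant and deficient on an open set, and $\psi$ would be constant along a curve. We subdivide and use induction on the dimension. The measure is finite because $\psi$ is Lipschitz, and positive because $\psi$ is an immersion.

(ii) The cone $\cC_j$ contains a $C^1$ manifold of dimension $m+1$. Some orthogonal projection $\Pi$ of finite rank is an immersion on a piece of it. For a rational $s\in(s_{j-1},s_j)$, the definable set
\[
\{(1/n,\Pi w):n\ge1,\ w\in A(n,n^{-s})\}
\]
has dimension at most $d+1$. Its frontier contains $\{0\}\times\Pi\cC_j$ and has dimension at most $d$. So $m+1\le d$.

Since $\mathcal D_\tau A(n,h)=A(n,he^{-\tau})$, we have $\mathcal D_\tau\cC_j\subset\cC_j$. Choose the cells compatible with the set $\{\omega=0\}$, and suppose that $\omega=0$ on $\psi(Z)$ for a cell $Z$ of dimension $m$. The images of the frontiers of all cells have $\vol_m$-measure zero, so we can take $v\in\psi(Z)$ outside them. By compactness, a neighbourhood of $v$ in $K$ is contained in $\psi(Z)$. This neighbourhood contains $\mathcal D_\tau v/\|\mathcal D_\tau v\|$ for small $\tau$. Hence $v(e^{-\tau},\cdot)=0$ for all small $\tau$, and $v=0$ by analyticity. This is a contradiction.
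\end{proof}

Let $\mathcal W$ be a Gaussian white noise on $(0,\infty)\times\Upsilon$ with intensity $dt\otimes H$. The Gaussian counterpart of $S_k$ at $k=e^\tau$ is
\[
\xi(\tau,v)=e^{-\tau/2}\int_{t\le e^\tau}v(te^{-\tau},\xx)\,\mathcal W(dt,d\xx),
\]
which is stationary in $\tau$. For a linear functional $S$ on $E$, let $|S|_*$ be the $C^1(Q)$ norm of $S\circ\psi$.

\begin{lemma}\label{lemM}
Under (A1)--(A3), for integers $1\le a\le b\le2a$,
\[
\eE\max_{a\le k\le2a}|S_k|_*^q\le C,\qquad \eE\max_{a\le k\le b}|S_k-S_a|_*^q\le C\Big(\frac{b-a}a\Big)^{q/2},\qquad
\eE\max_{a\le k\le2a}\sup_{\cF}|N_k-1|^2\le\frac Ca .
\]
The first two bounds also hold for $\xi(\log k,\cdot)$, with $a,b,k$ real. Moreover,
\begin{equation}\label{hold}
|S_k(w)-S_k(w')|\le C|S_k|_*\|w-w'\|^c\qquad\text{for }w,w'\in\cB .
\end{equation}
\end{lemma}

\begin{proof}
Extend $\psi(z)(\cdot,\xx)$ to $[0,\infty)$ by multiplying it by a smooth cut-off that equals $1$ on $[0,1]$ and vanishes beyond $1+\epsilon_0/2$. For $i\le2a$, the functions
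\[
\Phi_i(\lambda,z)=\sqrt\lambda\,\psi(z)(\lambda i/a,\XX_i),\qquad(\lambda,z)\in[1/2,1]\times Q,
\]
are uniformly bounded in a Sobolev Hilbert space embedded in $C^2$. In this space, $M_k=a^{-1/2}\sum_{i\le k}\varepsilon_i\Phi_i$ is a martingale, and $S_k(\psi(z))=M_k(a/k,z)$. Burkholder's inequality gives
\[
\eE\max_{k'\le k\le k''}\|M_k-M_{k'}\|^q\le C\big((k''-k')/a\big)^{q/2}.
\]
The first bound follows. For the second, write
\[
(S_k-S_a)\circ\psi=(M_k-M_a)(a/k,\cdot)+\big[M_a(a/k,\cdot)-M_a(1,\cdot)\big].
\]
The $C^1$ norm of the bracket is at most $C\|M_a\|(b-a)/a$. The same proof applies to $\xi$, with stochastic integrals. For the third bound, apply the argument to the centred squares, and note that $\eE N_k(v)=1+O(1/k)$ is a Riemann sum.

For (\ref{hold}), write $w=\rho\psi(z)$ and $w'=\rho'\psi(z')$. On the compact set $([0,1]\times Q)^2$, the function $\|w-w'\|^2$ is analytic. By {\L}ojasiewicz's inequality \cite{BM}, the distance from $(\rho,z,\rho',z')$ to its zero set is at most $C\|w-w'\|^c$. The function $S_k(w)-S_k(w')$ vanishes on that zero set and has Lipschitz constant at most $C|S_k|_*$.
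\end{proof}

The last lemma uses the following result \cite[Theorem 7.1 and Lemma 6.1]{Pit}. Let $\zeta$ be a centred stationary Gaussian field on $\R\times\R^m$ with covariance $\exp(-a|\tau|/2-z^tBz/2)$, where $a>0$ and $B$ is positive definite. For a fixed box $\Lambda$, as $u\to\infty$,
\begin{equation}\label{pick}
\eP\Big[\sup_\Lambda\zeta>u\Big]\sim a\sqrt{\det B}\,|\Lambda|\,p_m(u),\qquad p_m(u)=\frac12\Big(\frac{u^2}{2\pi}\Big)^{(m+1)/2}e^{-u^2/2}.
\end{equation}
For a box with sides $u^{-2},u^{-1},\dots,u^{-1}$, the probability is $O(u^{-1}e^{-u^2/2})$.

\begin{lemma}\label{lemG}
Assume (A1)--(A3). Let $K_1,\dots,K_J\subset\cF$ be compact definable sets of dimension at most $m$, on which $\omega>0$ holds $\vol_m$-almost everywhere. Let $I_j\subset[\ell,\log n]$ be intervals at mutual distance at least $1$, with $|I_j|/\log n\to\lambda_j$. If $u>0$ and $u^2=b_n(m+1)+y+o(1)$, then
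\[
\eP\Big[\max_j\max_{\log k\in I_j}\sup_{v\in K_j}S_k(v)\le u\Big]\to e^{-\mu},\qquad
\mu=\frac{e^{-y/2}}{2\pi^{(m+1)/2}}\sum_j\lambda_j\int_{K_j}\omega\,d\vol_m .
\]
\end{lemma}

\begin{proof}
We first prove the result for the supremum of $\xi$ over $\bigcup_jI_j\times K_j$. Note that
\[
p_m(u)\log n\to\frac{e^{-y/2}}{2\pi^{(m+1)/2}} .
\]

\emph{Step 1: covariances.} For $\tau\ge0$ and $v,w\in\cF$, the covariance of $\xi(0,v)$ and $\xi(\tau,w)$ is $\langle v,\mathcal D_\tau w\rangle$. It is $O(e^{-\tau/2})$, and by (\ref{dil}) it is less than $1$ unless $(\tau,w)=(0,v)$. We have $\mathcal D_\tau w=w-\tau(w/2+t\partial_tw)+O(\tau^2)$ and $\langle w,w/2+t\partial_tw\rangle=\omega(w)/2$. Therefore
\begin{equation}\label{cov}
1-\langle v,\mathcal D_\tau w\rangle=\tfrac12\omega(w)\tau+\tfrac12\|v-w\|^2+O(\tau\|v-w\|+\tau^2).
\end{equation}
By (\ref{cov}), Slepian's inequality and the bound after (\ref{pick}), the field $\xi(\tau,\psi(z))$ exceeds $u$ on a box with sides $u^{-2},u^{-1},\dots,u^{-1}$ with probability at most $Cu^{-1}e^{-u^2/2}$.

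Let $Z$ be a closed subset of a compact definable subset of $Q$ of dimension at most $m$. Then $Z$ is $m$-rectifiable, so its Minkowski content equals its $m$-dimensional measure $|Z|_m$ \cite[3.2.39]{Fed}. It can thus be covered by $(C|Z|_m+o(1))u^m$ cubes of side $1/u$. For any fixed interval $I$ we obtain
\begin{equation}\label{crude}
\eP\Big[\sup_{I\times\psi(Z)}\xi>u\Big]\le\big(C|I|\,|Z|_m+o(1)\big)p_m(u).
\end{equation}

\emph{Step 2: one unit of time.} Fix $\eta>0$ and decompose $K_j$ as in Lemma \ref{lemK}(i). Each cell of dimension $m$ is a graph over an open subset of $\R^m$. Choose finitely many disjoint closed cubes in these open sets, on which $\omega>0$, and whose graphs cover all but $\eta$ of the measure of the cells. Choose also finitely many disjoint closed intervals in $(0,1)$, of total length at least $1-\eta$. We call the product of one of these intervals and the image in $K_j$ of one of these cubes a box.

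The frontiers of the cells and the cells of lower dimension have measure zero. So the closure of the uncovered parameter set has measure at most $\eta$. By (\ref{crude}), an exceedance in $[0,1]\times K_j$ outside the boxes has probability at most $(C\eta+o(1))p_m(u)$.

By subdividing and slightly shrinking them, we can make the boxes as small as we wish. On a given box, let $a$ and $B$ be the values of $\omega$ and of the Gram matrix of the parametrization at one point. By (\ref{cov}), the covariance on the box lies between those of the stationary fields with parameters $(1\pm\eta)(a,B)$. Slepian's inequality and (\ref{pick}) show that the exceedance probabilities of the boxes have sum
\begin{equation}\label{sum}
\Big(\int_{K_j}\omega\,d\vol_m+O(\eta)+o(1)\Big)p_m(u).
\end{equation}

\emph{Step 3: Poisson approximation.} Translate these boxes by all integers $i$ with $[i,i+1]\subset I_j$. This gives $O(\log n)$ boxes, each with exceedance probability $O(1/\log n)$. By (\ref{sum}), these probabilities have sum $\mu+O(\eta)+o(1)$. An exceedance elsewhere has probability $O(\eta)+o(1)$.

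By Step 1 and compactness, the correlation between points of distinct boxes is at most some $\rho\in(0,1)$ that does not depend on $n$. Apply Borell's inequality to the sum of the two fields. A joint exceedance on two distinct boxes then has probability at most
\[
\exp\Big(-\frac{(2u-C)^2}{4(1+\rho)}\Big)\le(\log n)^{-1-c}.
\]

Define $\tilde\xi$ like $\xi$, but integrating only over $e^{\tau-\ell}<t\le e^\tau$. The difference is $e^{-\ell/2}\xi(\tau-\ell,v(e^{-\ell}\cdot))$. The first bound of Lemma \ref{lemM} uses only bounds on derivatives, so it applies to the functions $v(e^{-\ell}\cdot)$. Hence $\sup|\xi-\tilde\xi|\le1/\log n$ on $[0,\log n]\times\cF$, except with probability $O((\log n)^{-3})$. Changing $u$ by $1/\log n$ does not affect our assumption on $u$. So the preceding estimates hold for $\tilde\xi$ as well.

For $\tilde\xi$, the exceedance event of a box is independent of the family of those of all boxes at time distance more than $\ell$. By \cite[Theorem 1]{AGG}, the probability of no exceedance differs from the exponential of minus the expected number by at most $b_1+b_2$. Here $b_1$ is the sum of the products of the probabilities over neighbouring pairs, and $b_2$ is the sum of the joint probabilities over distinct neighbouring pairs. We have $b_1=O(\ell/\log n)$ and $b_2=O(\ell(\log n)^{-c})$. Letting $n\to\infty$ and then $\eta\to0$ proves the result for $\xi$.

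\emph{Step 4: from $\xi$ to $S_k$.} Let $\delta=(\log n)^{-b}$ with $b$ large. In each $e^{I_j}$, choose a grid of $O(\delta^{-1}\log n)$ integers with relative mesh at most $\delta$. Choose also a $\delta$-net of each $\psi^{-1}(K_j)$. By Lemma \ref{lemM}, restriction to these grids changes the maxima of $S$ and of $\xi$ by more than $1/\log n$ with probability at most
\[
C(\log n)^{q+1}\big(\delta^{q/2-1}+\delta^q\big)\to0 .
\]

We are left with two vectors of dimension at most $(\log n)^C$. The first is a sum of independent centred vectors $\zeta_i$ with $|\zeta_i|_\infty\le C|\varepsilon_i|\max(i,k_n)^{-1/2}$, so that
\[
\sum_i\eE|\zeta_i|_\infty^q\le Ck_n^{1-q/2}.
\]
Its covariances are Riemann sums for those of the second vector, with error $O(1/k_n)$.

Let $\chi$ be smooth and decreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $x\mapsto\prod_a\chi((x_a-u)\log n)$ has partial derivatives up to order three bounded by $C\log^3n$. Replace the $\zeta_i$ one at a time by Gaussian vectors with the same covariances, bounding the Taylor remainders by means of $\min(|\zeta|^2,|\zeta|^3)\le|\zeta|^q$. Then interpolate between the two Gaussian covariance matrices. The expectation of this function changes by at most
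\[
(\log n)^C\big(k_n^{1-q/2}+k_n^{-1}\big)\to0 .
\]
Shifts of $u$ by $O(1/\log n)$ do not change the limit found in Step 3, so the lemma follows.
\end{proof}

\end{document}
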